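\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\title{\textbf{Optimal row tests for Pareto Z-eigenvalues and copositivity of tensors with applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
We determine how far positive off-diagonal entries can offset negative ones in tests that examine a tensor one row at a time and do not depend on the dimension, the numbering of the indices or the positive scaling of a row. In each order $m\geq3$, there are exactly two maximal tests of this kind that force all Pareto Z-eigenvalues to be nonnegative. For symmetric tensors, we characterize those copositivity tests that bound each diagonal entry below by a finite sublinear function of the rest of its row. Up to strengthening, they all come from rules for sharing a monomial among its variables. When the patterns of repeated indices allowed off the diagonal are prescribed, a best sublinear test exists if and only if there is one pattern and its multiplicities are equal, as for hypergraph tensors. As applications, we replace a recently proposed copositivity criterion, which we show to be false, by a valid one, and we treat tensor complementarity problems and vacuum stability.

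\section{Introduction}
Fix an integer $m\geq2$. Write $[n]=\{1,\ldots,n\}$, and let $\R^{[m,n]}$ be the space of real tensors $\C=(c_{i_1\cdots i_m})$ of order $m$ and dimension $n$. A tensor is symmetric when permuting the indices leaves its entries unchanged. For $x\in\R^n$, put
\[
(\C x^{m-1})_i=\sum_{i_2,\ldots,i_m\in[n]}c_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \C x^m=x^\top\C x^{m-1}.
\]
The tensor is copositive (strictly copositive) if $\C x^m\geq0$ ($>0$) for every nonzero $x\geq0$. It is semi-positive (strictly semi-positive) if every such $x$ has an index $i$ with $x_i>0$ and $(\C x^{m-1})_i\geq0$ ($>0$). Minimizing $\C x^m$ over nonnegative unit vectors led Song and Qi \cite{SQ1} to the following notion.

\begin{definition}\label{def:pareto}
A number $\lambda\in\R$ is a Pareto Z-eigenvalue of $\C\in\R^{[m,n]}$ if some $x\in\R^n$ satisfies
\[
0\leq x\perp(\C x^{m-1}-\lambda x)\geq0,\qquad x^\top x=1.
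\]
\end{definition}

A symmetric tensor is copositive exactly when these eigenvalues are all nonnegative \cite{SQ1}. The paper \cite{SZS} uses $\lambda x-\C x^{m-1}$ in the definition. The results we prove about Pareto Z-eigenvalues hold for either sign.

Copositivity can be studied by simplicial partitions \cite{CHQ} and decided by semidefinite relaxations \cite{NYZ}, but these methods are expensive. Eigenvalue localization sets \cite{Yang,SZS} and conditions on individual rows are therefore widely used. Let $[a]_\pm=\max\{0,\pm a\}$, and let $r_i(\C)_\pm$ be the sum of $[c_{ii_2\cdots i_m}]_\pm$ over the off-diagonal entries of row $i$. The basic condition is due to Qi.

\begin{theorem}[{\cite[Theorem 10]{Qi}}]\label{thm:qi}
A symmetric tensor $\C$ with $c_{i\cdots i}\geq r_i(\C)_-$ for all $i$ is copositive.
\end{theorem}

This condition ignores the positive off-diagonal entries. Shao, Zhang and Song \cite[Theorem 3.1]{SZS} recently proposed to use them, asserting that a tensor with positive diagonal is copositive if
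\begin{equation}\label{eq:szs}
c_{i\cdots i}+(m-1)^{-\frac{m-1}{2}}\,r_i(\C)_+-r_i(\C)_-\geq0\qquad(i\in[n]).
\end{equation}
Their argument uses an upper bound for a product of coordinates as a lower bound, and Example 1 below shows that the assertion fails in every order. It does, however, raise a natural question. \emph{How much credit can a row-by-row test give to positive entries, and which such tests are best?}

We answer this question for tests that do not depend on the dimension, the numbering of the indices or the positive scaling of a row.
\begin{itemize}
\item For general tensors and $m\geq3$, exactly two tests are maximal among those that force nonnegative Pareto Z-eigenvalues (Theorem \ref{thm:two}). One examines a row where its own variable is the largest coordinate, as in Ger\v{s}gorin's argument. The other examines it where that variable is the smallest positive coordinate.
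\item Symmetry allows further tests. We characterize all copositivity tests that compare the diagonal entry with a finite sublinear function of the rest of the row (Theorem \ref{thm:share}), and we determine which patterns of indices admit a best one (Theorem \ref{thm:least}). For hypergraph tensors the best one gives full credit to positive entries, but it must be applied to every principal subtensor.
\end{itemize}

The closest classifications that we know concern determinants of matrices: the G-functions of Nowosad and Hoffman, whose minimal members were studied by Carlson and Varga \cite{CV}, and the linear row conditions of Carnicer, Goodman and Pe\~na \cite{CGP}. Bounding a monomial by diagonal terms through the weighted arithmetic--geometric mean (AM--GM) inequality is standard, see \cite{GM}. One of our rules is the serial cost-sharing formula of Friedman and Moulin \cite{FM}. Our main contribution is the converse direction, which shows that no other tests exist in the stated classes.

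Section 2 proves the three classification theorems and compares the resulting tests with earlier ones. Section 3 applies them to copositivity, the tensor complementarity problem and vacuum stability. Section 4 concludes the paper.

We end this section with notation. Let $\mathcal P$ be the space of real polynomials of degree at most $m-1$ in the variables $y_1,y_2,\ldots$, and let $p[\beta]$ be the coefficient of $y^\beta$ in $p$. The $i$th \emph{row} of $\C$ is the polynomial $g_i\in\mathcal P$ obtained by setting $y_i=1$ in $(\C y^{m-1})_i$. Thus
\begin{equation}\label{eq:row}
g_i=c_{i\cdots i}+p_i,\quad p_i(0)=0,\qquad (\C x^{m-1})_i=x_i^{m-1}g_i(x/x_i)\quad\text{if }x_i>0.
\end{equation}
Any $g_1,\ldots,g_n\in\mathcal P$ such that $g_i$ involves only the $y_j$ with $j\in[n]\setminus\{i\}$ are the rows of some tensor. For $p\in\mathcal P$ with $p(0)=0$, define
\[
r_-(p)=\sum_\beta\big[p[\beta]\big]_-,\qquad r_\square(p)=-\min_{0\leq y_j\leq1}p(y).
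\]
Then $r_\square\leq r_-$, and $r_-(p_i)=r_i(\C)_-$ for symmetric $\C$.

\section{Classification of row tests}
Besides the Hahn--Banach and Tychonoff theorems, we need the following classical result.

\begin{lemma}[Markov--Kakutani, see \cite{Conway}]\label{lem:mk}
A commuting family of continuous affine self-maps of a nonempty compact convex set in a Hausdorff locally convex space has a common fixed point.
\end{lemma}

\begin{definition}
A row test is a set $K\subseteq\mathcal P$ that is closed under permutations of the variables and under multiplication by positive numbers. A tensor of order $m$, of any dimension, passes $K$ if all its rows lie in $K$.
\end{definition}

Two examples are
\begin{align*}
\mathcal U&=\{g\in\mathcal P: g(y)\geq0\text{ whenever all }y_j\in[0,1]\},\\
\mathcal L&=\{g\in\mathcal P: g(y)\geq0\text{ whenever all }y_j\in\{0\}\cup[1,\infty)\}.
\end{align*}
A tensor passes $\mathcal U$ exactly when $c_{i\cdots i}\geq r_\square(p_i)$ for all $i$.

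\begin{theorem}\label{thm:two}
For a row test $K$, the following are equivalent.
\begin{enumerate}
\item[(1)] No tensor passing $K$ has a negative Pareto Z-eigenvalue.
\item[(2)] Every tensor passing $K$ is semi-positive.
\item[(3)] $K\subseteq\mathcal U$ or $K\subseteq\mathcal L$.
\end{enumerate}
If (3) fails, then $\C x^{m-1}=-x$ for some $\C$ passing $K$ and some nonzero $x\geq0$.
\end{theorem}
\begin{proof}
Assume (3), and let $x\geq0$ be nonzero. Let $x_i$ be a largest coordinate if $K\subseteq\mathcal U$, and a smallest positive coordinate otherwise. By \eqref{eq:row}, $(\C x^{m-1})_i\geq0$, which proves (2). A Pareto Z-eigenpair satisfies $\lambda x_i=(\C x^{m-1})_i$ whenever $x_i>0$, so (2) implies (1).

Suppose that (3) fails. Then there are $g,g'\in K$, involving only $y_1,\ldots,y_k$, and points
\[
u\in[0,1]^k,\quad u'\in(\{0\}\cup[1,\infty))^k\qquad\text{with}\qquad g(u)<0,\quad g'(u')<0.
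\]
By continuity, we may assume that the nonzero coordinates of $u$ and $u'$ are integer powers of a single number $t>1$, taken close to $1$. Let $D$ bound the absolute values of the exponents, and put
\[
V=\{0\}\cup\{t^e:e\in\mathbb Z,\ |e|\leq D\}.
\]
For $v\in V$, all $vu_j$ lie in $V$ if $v\geq1$, and all $vu'_j$ lie in $V$ if $v<1$. Let $x$ be a vector in which each element of $V$ occurs exactly $k+1$ times. We choose row $i$ of $\C$ as follows.

{\bf Case I.} If $x_i\geq1$, take distinct indices $j_1,\ldots,j_k\neq i$ with $(x_{j_1},\ldots,x_{j_k})=x_iu$, and let $g_i=g(y_{j_1},\ldots,y_{j_k})$.

{\bf Case II.} If $0\leq x_i<1$, do the same with $u'$ and $g'$.

If $x_i>0$, then $(\C x^{m-1})_i<0$ by \eqref{eq:row}. If $x_i=0$, then $(\C x^{m-1})_i$ is a form of degree $m-1$ in coordinates that all vanish, so it is zero. After multiplying the rows by suitable positive numbers, $\C$ still passes $K$ and $\C x^{m-1}=-x$. Hence $-\|x\|_2^{2-m}$ is a Pareto Z-eigenvalue, with eigenvector $x/\|x\|_2$, and (1) fails.
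\end{proof}

For $m=2$ we have $\mathcal L\subseteq\mathcal U$ and $r_\square=r_-$, so positive entries earn no credit. For $m\geq3$ we have $1-y_1\in\mathcal U\setminus\mathcal L$ and $y_1^2-y_1\in\mathcal L\setminus\mathcal U$, so there are exactly two maximal tests.

We turn to symmetric tensors, whose rows cannot be chosen independently. The \emph{type} of a multi-index $\alpha$ with $|\alpha|=m$ is the partition of $m$ formed by its nonzero entries. A type is \emph{uniform} if its parts are equal. Fix a nonempty set $\Lambda$ of types, each with at least two parts. A \emph{$\Lambda$-tensor} is a symmetric tensor with
\[
\C x^m=\sum_i c_{i\cdots i}x_i^m+\sum_\alpha f_\alpha x^\alpha,
\]
where, here and below, $\alpha$ ranges over multi-indices with type in $\Lambda$. The set of all types gives all symmetric tensors. The set $\Lambda=\{(1,\ldots,1)\}$ gives the \emph{hypergraph tensors}, whose nonzero off-diagonal entries have $m$ distinct indices.

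For $i\in\supp\alpha$, let $\alpha\setminus i$ be $\alpha$ with its $i$th entry replaced by zero. Since $\C x^{m-1}=\frac1m\nabla(\C x^m)$,
\begin{equation}\label{eq:pi}
p_i=\sum_{\alpha:\,\alpha_i>0}\frac{\alpha_i}{m}f_\alpha\,y^{\alpha\setminus i}.
\end{equation}
Let $B_\Lambda$ be the set of all multi-indices $\alpha\setminus i$, and let $\mathcal P_\Lambda$ be the span of the $y^\beta$ with $\beta\in B_\Lambda$.

\begin{definition}
A radius is a function $r:\mathcal P_\Lambda\to\R$ that is invariant under permutations of the variables and sublinear, that is, $r(p+p')\leq r(p)+r(p')$ and $r(tp)=tr(p)$ for $t\geq0$. It is admissible if every $\Lambda$-tensor, of any dimension, with $c_{i\cdots i}\geq r(p_i)$ for all $i$ is copositive.
\end{definition}

The inequalities in Theorem \ref{thm:qi} and in \eqref{eq:szs} are both given by radii. A smaller admissible radius certifies more tensors.

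\begin{definition}
A sharing rule is a family $\phi=(\phi_\beta)_{\beta\in B_\Lambda}$ of bounded real functions of $y\geq0$ with the following properties. The function $\phi_\beta$ depends only on the $y_j$ with $j\in\supp\beta$. Its value is unchanged when the same permutation is applied to $\beta$ and $y$. For all $\alpha$ and all $x\geq0$,
\begin{equation}\label{eq:share}
x^\alpha=\sum_{i\in\supp\alpha,\ x_i>0}\frac{\alpha_i}{m}\,x_i^m\,\phi_{\alpha\setminus i}(x/x_i).
\end{equation}
The $i$th summand is called the share of $x_i$. For $p\in\mathcal P_\Lambda$, put
\[
p^\phi=\sum_\beta p[\beta]\phi_\beta,\qquad r_\phi(p)=-\inf_{y\geq0}p^\phi(y).
\]
\end{definition}

Clearly $r_\phi$ is a radius. The unbounded choice $\phi_\beta=y^\beta$ turns \eqref{eq:share} into Euler's identity, so sharing rules are bounded substitutes for that identity.

\begin{lemma}\label{lem:rules}
(1) The serial rule
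\[
\sigma_\beta(y)=m\int_0^1t^{m-1}\prod_j\min\{y_j/t,1\}^{\beta_j}\,dt
\]
is a sharing rule, and $r_\sigma\leq r_\square$.

(2) Given $w_1,\ldots,w_{m-1}>0$, the proportional rule
\[
\omega_\beta(y)=\frac{m\,w_a\,y^\beta}{a\,w_a+\sum_{j\in\supp\beta}\beta_jw_{\beta_j}y_j^m},\qquad a=m-|\beta|,
\]
is a sharing rule, and $0\leq\omega_{\alpha\setminus i}\leq w_{\alpha_i}\big/\prod_{j\in\supp\alpha}w_{\alpha_j}^{\alpha_j/m}$.

(3) If $\alpha$ has uniform type, every sharing rule satisfies $\phi_{\alpha\setminus i}(y)=y^{\alpha\setminus i}$ whenever all $y_j\in\{0,1\}$.
\end{lemma}
\begin{proof}
(1) After the substitution $\tau=x_it$, the share of $x_i$ is
\[
\int_0^{x_i}\alpha_i\tau^{\alpha_i-1}\prod_{j\neq i}\min\{x_j,\tau\}^{\alpha_j}\,d\tau.
\]
This is the formula of \cite{FM}. The shares add up to the integral over $(0,\infty)$ of the derivative of $\prod_j\min\{x_j,\tau\}^{\alpha_j}$, which is $x^\alpha$. Also, $p^\sigma(y)$ is an average of values of $p$ on the unit cube. This gives boundedness and $r_\sigma\leq r_\square$.

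(2) The share of $x_i$ is $x^\alpha\alpha_iw_{\alpha_i}x_i^m/\sum_j\alpha_jw_{\alpha_j}x_j^m$, so \eqref{eq:share} holds. The bound follows by applying the AM--GM inequality to the denominator.

(3) At a vector $x$ of zeros and ones, all summands in \eqref{eq:share} are equal by permutation invariance. If $x^\alpha=0$, they all vanish. If $x^\alpha=1$, each value of $\phi$ that occurs equals $1$.
\end{proof}

\begin{theorem}\label{thm:share}
A radius $r$ is admissible if and only if $r\geq r_\phi$ for some sharing rule $\phi$.
\end{theorem}
\begin{proof}
If $r\geq r_\phi$, then \eqref{eq:pi} and \eqref{eq:share} give, for $x\geq0$,
\begin{equation}\label{eq:lower}
\C x^m=\sum_{i:\,x_i>0}x_i^m\big(c_{i\cdots i}+p_i^\phi(x/x_i)\big)\geq\sum_i\big(c_{i\cdots i}-r(p_i)\big)x_i^m.
\end{equation}
So $r$ is admissible.

Conversely, let $r$ be admissible. Up to permutation there are finitely many $\beta$, so $M=\max_\beta|r(\pm y^\beta)|$ is finite. Consider arrays of numbers $H_\beta(v;w)\in[-M,M]$, indexed by $\beta\in B_\Lambda$, $v>0$ and $w\in\R_+^{\supp\beta}$. They form a compact convex set in the product topology. When $w$ has further coordinates, these are ignored. Impose the following conditions, for all permutations $\gamma$ and all $\beta,v,w,\alpha$, $x\geq0$ and $p\in\mathcal P_\Lambda$:
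\begin{enumerate}
\item[(a)] $H_{\gamma\beta}(v;\gamma w)=H_\beta(v;w)$;
\item[(b)] $\sum_{i\in\supp\alpha,\,x_i>0}\frac{\alpha_i}{m}x_i^mH_{\alpha\setminus i}(x_i;x)=x^\alpha$;
\item[(c)] $\sum_\beta p[\beta]H_\beta(v;w)\geq-r(p)$.
\end{enumerate}
Each instance defines a closed convex set. We show that any finitely many instances can be satisfied together.

Let $V$ be the finite set of values $v,w_j,x_j$ occurring in these instances, and let $N\geq m$ exceed the number of variables in each of them. Let $\xi\in\R_+^n$ contain every element of $V$ exactly $N$ times. Let $E_i$ consist of the polynomials of $\mathcal P_\Lambda$ in the variables $y_j$, $j\in[n]\setminus\{i\}$. On $E=E_1\times\cdots\times E_n$ define the sublinear function
\[
\Phi(p_1,\ldots,p_n)=\sum_i\xi_i^m\,r(p_i).
\]
Let $E_0\subseteq E$ be the subspace formed by the tuples of rows of $\Lambda$-tensors $\C$ with zero diagonal. Such a tuple determines $\C$, so $F=-\C\xi^m$ is a linear functional on $E_0$. Giving $\C$ the diagonal entries $r(p_i)$ makes it copositive. Hence $F\leq\Phi$ on $E_0$, and by the Hahn--Banach theorem $F$ extends linearly to $E$ with $F\leq\Phi$.

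The group $G$ of permutations of $[n]$ that fix $\xi$ acts on $E$ by permuting rows and variables together. It preserves $\Phi$, $E_0$ and $F|_{E_0}$. By averaging over $G$, we may assume that $F$ is $G$-invariant. Write $F=\sum_iF_i(p_i)$. Then
\begin{equation}\label{eq:Fi}
F_i(p)\leq\xi_i^m\,r(p)\qquad(p\in E_i).
\end{equation}
In particular, $F_i=0$ when $\xi_i=0$.

Suppose that $v$ and the coordinates of $w$ lie in $V$. Choose $i$ with $\xi_i=v$ and an injection $\iota:\supp\beta\to[n]\setminus\{i\}$ with $\xi_{\iota(j)}=w_j$, and set
\[
H_\beta(v;w)=-v^{-m}F_i(y^{\iota\beta}).
\]
Any two choices differ by an element of $G$, so this number is well defined. It lies in $[-M,M]$ by \eqref{eq:Fi}. Set all other entries of $H$ equal to zero. Then (a) holds. For an instance of (b), choose an injection $\iota$ of $\supp\alpha$ with $\xi_{\iota(j)}=x_j$, and evaluate $F$ on the tensor whose form is the single monomial with exponent $\iota\alpha$. The value is $-x^\alpha$, and expanding it by \eqref{eq:pi} gives (b). For an instance of (c), use one injection for all variables of $p$, which is possible by the choice of $N$, and apply \eqref{eq:Fi}.

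By compactness, the arrays satisfying all of (a)--(c) form a nonempty compact convex set. This set is preserved by the commuting continuous linear maps $H\mapsto(H_\beta(tv;tw))$, $t>0$. Lemma \ref{lem:mk} gives a common fixed point $H$, for which $H_\beta(v;w)=H_\beta(1;w/v)$. By (a) and (b), $\phi_\beta(y)=H_\beta(1;y)$ is a sharing rule. By (c), $r\geq r_\phi$.
\end{proof}

In particular, $r_\sigma\leq r_\square\leq r_-$ are all admissible. Every admissible radius also bounds the Pareto Z-eigenvalues from below.

\begin{corollary}
Let $r$ be admissible, let $\C\in\R^{[m,n]}$ be a $\Lambda$-tensor, and put $\delta=\min_i(c_{i\cdots i}-r(p_i))$. Every Pareto Z-eigenvalue of $\C$ is at least $\min\{\delta,\,n^{1-m/2}\delta\}$.
\end{corollary}
\begin{proof}
An eigenpair has $\lambda=\C x^m$ and $n^{1-m/2}\leq\sum_ix_i^m\leq1$. Apply \eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{thm:least}
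A pointwise least admissible radius on $\mathcal P_\Lambda$ exists if and only if $\Lambda$ consists of a single uniform type. In that case it is $r_\square$, and the test $c_{i\cdots i}\geq r_\square(p_i)$, $i\in[n]$, reads
\begin{equation}\label{eq:hered}
\sum_{i_2,\ldots,i_m\in J}c_{ii_2\cdots i_m}\geq0\qquad\text{for all }J\subseteq[n]\text{ and all }i\in J.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Lambda=\{(a,\ldots,a)\}$. Every $p\in\mathcal P_\Lambda$ is affine in each $y_j^a$, so its minimum on the unit cube is attained at a vertex. This gives \eqref{eq:hered}. By Lemma \ref{lem:rules}(3), $p^\phi=p$ at the vertices, so $r_\phi\geq r_\square$ for every sharing rule $\phi$. By Theorem \ref{thm:share}, $r_\square$ is the least admissible radius.

Now suppose that $\Lambda$ is not of this form and that a least admissible radius exists. By Theorem \ref{thm:share}, it equals $r_\phi$ for some $\phi$. Hence, for every sharing rule $\psi$, every $p\in\mathcal P_\Lambda$ and every $y\geq0$,
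\begin{equation}\label{eq:least}
p^\phi(y)\geq\inf p^\psi,\qquad p^\phi(y)\geq-r_\square(p).
\end{equation}
The second inequality, applied to $p=\pm y^\beta$, shows that $0\leq\phi_\beta\leq1$.

{\bf Case I.} Some $\alpha$ has a type that is not uniform. Let $\alpha_i$ be its smallest nonzero entry, and let $\psi$ be the proportional rule with $w_a=a$. By Lemma \ref{lem:rules}(2), $\sup\psi_{\alpha\setminus i}<1$. Then $\phi_{\alpha\setminus i}<1$ by \eqref{eq:least}. At $x=(1,\ldots,1)$, the left side of \eqref{eq:share} is $1$ and the right side is less than $1$, a contradiction.

{\bf Case II.} The set $\Lambda$ contains two uniform types, one with $k$ parts equal to $a$ and one with $l$ parts equal to $b$, where $2\leq k<l$ and so $a>b$. For any rule, we mark by the subscripts $a$ and $b$ its symmetric functions of $k-1$ and $l-1$ variables belonging to these types. For $s>0$, put
\[
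A(s)=\phi_a(1/s,\ldots,1/s),\qquad B(s)=\phi_b(1/s,\ldots,1/s).
\]
Let $Z=(y_1\cdots y_{l-1})^b$, and let $\bar Z$ be the average of $\prod_{j\in J}y_j^a$ over the $(k-1)$-element sets $J\subseteq[l-1]$. Since $a(k-1)<b(l-1)$, the AM--GM inequality gives
\[
\bar Z\geq(y_1\cdots y_{l-1})^{a(k-1)/(l-1)}\geq Z
\]
on the unit cube. Applying \eqref{eq:least} to $\bar Z-Z$ yields $A(s)\geq B(s)\geq0$.

Let $y_0$ denote a further variable, and define
\begin{gather*}
\varepsilon=l^{-1}(2l^2)^{-(a-b)},\qquad \mu=\min_{s>0}\,(s^a-\varepsilon s^b)<0,\\
P=\frac{k-1}{k}(y_0y_1\cdots y_{k-2})^a-\varepsilon\,\frac{l-1}{l}(y_0y_1\cdots y_{l-2})^b.
\end{gather*}
Equation \eqref{eq:share} at $(s,1,\ldots,1)$, for each of the two types, shows that
\[
P^\phi(s,1,\ldots,1)=s^a-\varepsilon s^b-s^m\Big(\frac{A(s)}{k}-\frac{\varepsilon B(s)}{l}\Big)\leq s^a-\varepsilon s^b.
\]
Also $Z^\phi(1,\ldots,1)=1$ by Lemma \ref{lem:rules}(3). Therefore \eqref{eq:least} gives
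\begin{equation}\label{eq:pen}
\inf\,(P-WZ)^\psi\leq\mu-W\qquad\text{for all }W>0\text{ and all sharing rules }\psi.
\end{equation}

We construct a rule that violates \eqref{eq:pen}. Start from the proportional rule $\omega$ with all weights equal to $1$. Suppose that, in a monomial of the second type, one variable $x_j$ is less than a quarter of each of the others. Then add $x_j^m/(2l)$ to its share, and take this amount from the other shares in equal parts. The result is a sharing rule $\psi$ with $\psi_a=\omega_a$ and
\[
\psi_b(y)=\begin{cases}
\omega_b(y)+\frac12,&\text{if all arguments exceed }4,\\[2pt]
\omega_b(y)-\frac{y_j^m}{2(l-1)},&\text{if }4y_j\text{ is less than }1\text{ and all other arguments},\\[2pt]
\omega_b(y),&\text{otherwise}.
\end{cases}
\]
Here $\omega_b(y)$ is the ratio of the geometric to the arithmetic mean of $1,y_1^m,\ldots,y_{l-1}^m$. So $\omega_b\leq1$, and $\omega_b(y)\to1$ forces $y\to(1,\ldots,1)$. On the first branch, let $\Gamma>4$ be the geometric mean of the arguments. Then $\omega_b\leq l\Gamma^{m-b}/((l-1)\Gamma^m)\leq3/8$. Hence $\psi_b\leq\max\{\omega_b,7/8\}\leq1$ everywhere.

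By \eqref{eq:pen}, for each $W=1,2,\ldots$ there is a point $y$ with
\[
P^\psi(y)+W\big(1-Z^\psi(y)\big)\leq\mu+1/W.
\]
Along these points $\limsup P^\psi\leq\mu$. Since $P^\psi$ is bounded, we also have $Z^\psi\to1$, and so $y_1,\ldots,y_{l-1}\to1$. Pass to a subsequence with $y_0\to s\in[0,\infty]$. Then $P^\omega$ tends to
\[
Q(s)=\frac{(k-1)s^a}{k-1+s^m}-\varepsilon\,\frac{(l-1)s^b}{l-1+s^m},\qquad Q(\infty)=0.
\]
As $l\geq3$, the second monomial of $P$ contains $y_1$. So the first branch of $\psi_b$ does not occur in $P^\psi$ for large $W$, and $P^\psi\geq P^\omega$. It follows that $Q(s)\leq\mu<0$. Thus $0<s<\infty$ and
\[
\frac{s^a}{1+s^m}\leq\frac{(k-1)s^a}{k-1+s^m}<\varepsilon\,\frac{(l-1)s^b}{l-1+s^m}\leq\frac{\varepsilon l\,s^b}{1+s^m}.
\]
By the choice of $\varepsilon$, this gives $s<1/(2l^2)<1/4$ and $s^a<\varepsilon ls^b<\varepsilon/(2l)$. The second branch therefore applies for large $W$, and $P^\psi=P^\omega+\varepsilon y_0^m/(2l)$. Since $Q(s)\geq s^a(1-s^m)-\varepsilon s^b$, we obtain in the limit
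\[
\mu\geq Q(s)+\frac{\varepsilon s^m}{2l}\geq s^a-\varepsilon s^b+s^m\Big(\frac{\varepsilon}{2l}-s^a\Big)>\mu,
\]
a contradiction.
\end{proof}

Thus Qi's radius is the least one for symmetric matrices, \eqref{eq:hered} is the best test given by a radius for hypergraph tensors, and the class of all symmetric tensors of order $m\geq3$ has no least admissible radius.

\medskip
\noindent{\bf Example 1.} Let $d,u,v\geq0$. On the index set $[m]\times[m]$, consider the hypergraph tensor with
\[
\C x^m=d\sum_{s,t}x_{st}^m-mv\sum_s\prod_tx_{st}+mu\sum_t\prod_sx_{st}.
\]
Every row has diagonal entry $d$, $r_i(\C)_+=u$ and $r_i(\C)_-=v$. At the indicator vector of $\{1\}\times[m]$, the form equals $m(d-v)$. If $0<d<v$ and $u$ is large, then \eqref{eq:szs} holds strictly and $\C$ is not copositive. More generally, no dimension-independent condition on these three numbers of a row can improve Theorem \ref{thm:qi}. Any credit must depend on the positions of the positive entries.

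\medskip
\noindent{\bf Example 2.} Qi \cite{Qi} gives $\C x^3=6(x_1^2+x_2^2-x_1x_2)x_3$ as a copositive tensor that fails Theorem \ref{thm:qi}. Its rows are
\[
g_1=2y_3(2-y_2),\qquad g_2=2y_3(2-y_1),\qquad g_3=2(y_1^2+y_2^2-y_1y_2),
\]
so it passes $\mathcal U$. Symmetry permits a further gain. For $m=3$ and $p=y_1^2-y_1$, integration gives $p^\sigma=-\frac32y_1(1-y_1)^2$ on $[0,1]$ and $p^\sigma=0$ for $y_1\geq1$. Hence
\[
r_\sigma(p)=\tfrac29<r_\square(p)=\tfrac14<r_-(p)=1.
\]
The serial test accepts both $\frac29+p\notin\mathcal U$ and $1-y_1\notin\mathcal L$. It is valid for symmetric tensors, but by Theorem \ref{thm:two} it fails for general ones.

\section{Applications}
\subsection{A sufficient criterion for copositivity (strict copositivity)}
The following replacement for \eqref{eq:szs} can be evaluated, for fixed $m$, in a number of arithmetic operations linear in the number of entries. For $p\in\mathcal P$ with $p(0)=0$ and $1\leq e\leq m-1$, let $a_{je}$ be the coefficient of $y_j^e$, and put
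\[
b_{je}=a_{je}-\sum_{|\beta|=e,\ |\supp\beta|\geq2}\frac{\beta_j}{e}\big[p[\beta]\big]_-,\qquad
r_0(p)=\sum_j\max_{1\leq e\leq m-1}[\,b_{j1}+\cdots+b_{je}\,]_-.
\]

\begin{theorem}\label{thm:explicit}
We have $r_\square\leq r_0\leq r_-$. If $c_{i\cdots i}\geq(>)\,r_0(p_i)$ for all $i$, then $\C$ is semi-positive (strictly semi-positive). If $\C$ is also symmetric, it is copositive (strictly copositive).
\end{theorem}
\begin{proof}
Discard the positive mixed terms of $p$, and apply $y^\beta\leq\sum_j(\beta_j/|\beta|)y_j^{|\beta|}$ to the negative ones. This gives $p(y)\geq\sum_{j,e}b_{je}y_j^e$ for $y\geq0$. For $t\in[0,1]$, the vector $(t,t^2,\ldots,t^{m-1})$ is a convex combination of $0$ and the vectors $(1,\ldots,1,0,\ldots,0)$. Hence $r_\square(p)\leq r_0(p)$. Moreover, $r_0(p)\leq\sum_{j,e}[b_{je}]_-\leq r_-(p)$. The conclusions follow from \eqref{eq:row} at a largest coordinate and from \eqref{eq:lower} with $r=r_\square$.
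\end{proof}

On hypergraph tensors, the optimal radius $r_\square$ is typically much smaller than $r_-$, but this gain is hard to compute in the worst case.

\begin{theorem}
Fix $m\geq3$ and $\Lambda=\{(1,\ldots,1)\}$.

(1) Give each $m$-element subset of $[n]$ an independent uniform sign as its entry. With probability tending to $1$, every row has $r_\square(p_i)=O(n^{m/2})$ and $r_-(p_i)=\Theta(n^{m-1})$.

(2) Every $p\in\mathcal P_\Lambda$ in $k$ variables satisfies $r_-(p)\leq k^{m-1}r_\square(p)$. Unless $\mathrm P=\mathrm{NP}$, there are no $\eta>0$ and polynomial-time computable admissible radius $r$ such that $r(p)\leq k^{m-1-\eta}r_\square(p)$ for all large $k$ and all such $p$.
\end{theorem}
\begin{proof}
(1) Put $N=\binom{n-1}{m-1}$. At a vertex of the cube, $p_i/(m-1)!$ is a sum of at most $N$ independent signs. By Hoeffding's inequality, it is below $-\sqrt{2nN}$ with probability at most $e^{-n}$. There are fewer than $n2^n$ choices of row and vertex, which proves the first estimate. Similarly, the probability that some row has fewer than $N/4$ negative signs is at most $ne^{-N/8}$.

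(2) Evaluating $p$ at the indicator vector of $\supp\beta$ gives $r_\square(p)\geq[p[\beta]]_-$, and the first claim follows. Given a graph on $[k]$ with independence number $s$, let $p$ have coefficient $-1$ on each independent $(m-1)$-set and $k^{m-1}$ on every other $(m-1)$-set. Then $p\geq0$ at the indicator vector of any set that is not independent, so $r_\square(p)=\binom{s}{m-1}$. The case $s<m-1$ can be settled by enumeration. Otherwise, a radius as in the statement satisfies $r\geq r_\square$ by Theorem \ref{thm:least}, and so
\[
\frac{s}{m-1}\leq r(p)^{1/(m-1)}\leq k^{1-\eta/(m-1)}s.
\]
But approximating $s$ within $k^{1-\eta'}$ is NP-hard for every fixed $\eta'>0$ \cite{Zuck}.
\end{proof}

\subsection{Row tests for the solution of the TCP}
Given $q\in\R^n$, the tensor complementarity problem TCP$(q,\C)$ asks for $x$ with $0\leq x\perp q+\C x^{m-1}\geq0$. We use the following results of Song and Qi.

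\begin{theorem}[{\cite[Theorem 3.1 and Lemma 2.1]{SQ2}}]\label{thm:tcp}
A tensor $\C$ is semi-positive if and only if TCP$(q,\C)$ has a unique solution for every $q>0$. If $\C$ is strictly semi-positive, then TCP$(q,\C)$ is solvable for every $q$.
\end{theorem}

\begin{corollary}
For a row test $K$, the following are equivalent.
\begin{enumerate}
\item[(1)] $K\subseteq\mathcal U$ or $K\subseteq\mathcal L$.
\item[(2)] TCP$(q,\C)$ has a unique solution for every $\C$ passing $K$ and every $q>0$.
\item[(3)] TCP$(q,\C+\mathcal D)$ has a nonempty compact solution set for every $\C$ passing $K$, every diagonal tensor $\mathcal D$ with positive diagonal, and every $q$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems \ref{thm:two} and \ref{thm:tcp} show that (1) and (2) are equivalent. Under (1), $\C+\mathcal D$ is strictly semi-positive, so the closed solution set is nonempty. If it were unbounded, a limit of normalized solutions would be a nonzero $x\geq0$ with $x_i((\C+\mathcal D)x^{m-1})_i=0$ for all $i$. This contradicts strict semi-positivity, so (3) holds.

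If (1) fails, take $\C x^{m-1}=-x$ as in Theorem \ref{thm:two}. Give $\mathcal D$ the diagonal entry $x_i^{2-m}$ where $x_i>0$, and $1$ elsewhere. Then the whole ray through $x$ solves TCP$(0,\C+\mathcal D)$, so (3) fails.
\end{proof}

\subsection{Vacuum stability of $\mathbb Z_3$ scalar dark matter}
The quartic potential of \cite{Kannike}, which is also treated in \cite{SZS}, becomes after minimization over the phases
\begin{align*}
V={}&\lambda_1h_1^4+\lambda_2h_2^4+\lambda_Ss^4+(\lambda_3+\lambda_4\rho^2)h_1^2h_2^2\\
&+\lambda_{S1}s^2h_1^2+\lambda_{S2}s^2h_2^2-|\lambda_{S12}|\rho\,s^2h_1h_2,
\end{align*}
with $h_1,h_2,s\geq0$ and $\rho\in[0,1]$. Condition \eqref{eq:szs} fails as a criterion even in this family. Take
\[
\lambda_1=\lambda_2=\lambda_S=1,\quad\lambda_3=-3,\quad\lambda_{S1}=\lambda_{S2}=6,\quad\lambda_4=\lambda_{S12}=0.
\]
The left side of \eqref{eq:szs} is $1/\sqrt3-1/2>0$ in the first two rows and is positive in the third, but $V(1,1,0)=-1$.

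Exact stability conditions, involving several cases, are derived in \cite{Kannike}. Theorem \ref{thm:explicit} gives a short sufficient condition.

\begin{corollary}
Put $\nu=\lambda_3-[\lambda_4]_-$ and $\kappa=|\lambda_{S12}|$. Suppose that
\begin{gather*}
\lambda_j>\Big[\frac\kappa{12}-\frac\nu2\Big]_++\Big[\frac\kappa6-\frac{\lambda_{Sj}}2\Big]_+\quad(j=1,2),\\
\lambda_S>\Big[\frac\kappa4-\frac{\lambda_{S1}}2\Big]_++\Big[\frac\kappa4-\frac{\lambda_{S2}}2\Big]_+.
\end{gather*}
Then $V>0$ for every $\rho\in[0,1]$ and every nonzero $(h_1,h_2,s)\geq0$.
\end{corollary}
\begin{proof}
Replacing $\lambda_3+\lambda_4\rho^2$ by $\nu$ and $|\lambda_{S12}|\rho$ by $\kappa$ does not increase $V$. By \eqref{eq:pi}, the resulting tensor has
\[
p_1=\frac\nu2y_2^2+\frac{\lambda_{S1}}2y_3^2-\frac\kappa4y_2y_3^2,\qquad
p_3=\frac{\lambda_{S1}}2y_1^2+\frac{\lambda_{S2}}2y_2^2-\frac\kappa2y_1y_2,
\]
and $p_2$ is obtained from $p_1$ by exchanging the indices $1$ and $2$. The right sides in the hypothesis are $r_0(p_1)$, $r_0(p_2)$ and $r_0(p_3)$.
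\end{proof}

When all mixed couplings equal $\pi$, as in the example of \cite{SZS}, these right sides vanish, and any positive $\lambda_1,\lambda_2,\lambda_S$ are accepted. At $\rho=1$, Theorem \ref{thm:qi} requires $\lambda_1,\lambda_2\geq\pi/4$ and $\lambda_S\geq\pi/2$.

\section{Conclusion}
For $m\geq3$, positive off-diagonal entries can offset negative ones in a dimension-independent row test, although their sum alone gives no credit. The row tests that force nonnegative Pareto Z-eigenvalues are exactly those contained in $\mathcal U$ or in $\mathcal L$. For symmetric tensors, the admissible sublinear radii are exactly those that dominate the radius of a sharing rule, and a least one exists precisely for a single uniform type. These results do not cover tests that depend on the dimension or compare several rows, nor tests for symmetric tensors that are not given by a sublinear radius.

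\end{document}
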